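# Duality and Finiteness Principles for Linear Control Processes with Convex Output Constraints

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A linear process with constant coefficients starts at rest, and its output must lie in a prescribed closed convex set at each instant of a finite interval. We ask when the least control bound that permits this is determined, up to a factor independent of the sets, by the constraints taken $k$ instants at a time. Some $k$ has this property if and only if, after a linear change of output and removal of zero components, the process has a vector relative degree $(r_1,\dots,r_D)$. If all $r_i$ equal $r$, the least such $k$ is exactly $(r+1)^D$. For unequal orders it lies between $\prod(r_i+1)$ and $2^{r_1+\dots+r_D}$. The sets need have neither interior points nor any regularity in time. The proof determines the sharp finiteness number for smooth selection on the line, and gives a version for controllers in $L^p$, $1<p<\infty$.

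## 1. INTRODUCTION

Heins and Mitter [1, Section 4.4] asked for necessary and sufficient conditions under which a linear process starting at rest can be kept in given convex sets $G_t$ by a restrained controller. They obtained conditions by duality and derived their necessity from an interiority hypothesis. Later duality theories [2, 3] use multipliers which are measures in time.

In a finite-dimensional convex program, Helly's theorem bounds the number of constraints that a dual certificate must involve [4]. The space of controllers is infinite-dimensional, so that argument gives nothing here. This paper determines when such a bound nevertheless exists, if a fixed factor in the control bound is conceded.

For a chain of integrators the question belongs to the theory of smooth extension. Whitney [5] showed that the least possible size of the $r$th derivative of an interpolant on the line is determined, up to a constant, by $r+1$ points at a time. Fefferman [6] proved the finiteness principle in several variables which Brudnyi and Shvartsman had conjectured. Fefferman, Israel, and Luli [7] replaced interpolation by selection from convex sets in $R^D$. Jiang, Luli, and O'Neill [8] reduced the number of points required; on the line their bound is $2^{rD}$. For $r=1$ the sharp number is $2^D$, by work of Shvartsman [9] and Fefferman and Shvartsman [10]. For nonnegative $C^2$ interpolation on the line three points suffice [11]. To our knowledge the sharp number for general $r$ and $D$ has not been found before.

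The objectives of this paper are:

(i) To prove that the sharp number for selections $R\to R^D$ with bounded $r$th derivative is $(r+1)^D$, and that this number also suffices when the bound is a Muckenhoupt $A_1$ weight (Theorem 2.3).

(ii) To show that a constant-coefficient process starting at rest obeys a finiteness principle exactly when, in suitable output coordinates, it satisfies the rank condition of Falb and Wolovich [12] for decoupling. For every other such process the worst loss on $N$ constraints grows at least linearly in $N$. It grows at most polynomially once the tests are large enough (Theorems 5.3 and 5.5).

(iii) To obtain, for decouplable processes, dual certificates with a bounded number of impulses and a criterion in $L^p$, $1<p<\infty$. For a single chain of integrators the criterion is an explicit formula (Corollary 5.4, Theorems 5.6 and 5.7).

For unequal relative degrees we do not determine the exact number. We also give no numerical value for the constant factor.

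The Helly refinements and descending induction of Section 3 are adapted from [7, 10]. The order of the line shortens that argument and accommodates weights and unequal orders. Clustering was used to lower finiteness numbers in [8, 9, 13], and $A_1$ weights were used for Sobolev extension in [14]. The main new step is in Section 4, where each cluster of a multiplier is assigned a polynomial module whose Smith exponents bound the size of the cluster.

## 2. SELECTIONS, WEIGHTS, AND MULTIPLIERS

### 2.1. The Selection Problem

Fix positive integers $r_1,\dots,r_D$ and put $n=\sum r_i$. We consider functions $y:R\to R^D$ for which each $y_i^{(r_i-1)}$ is locally absolutely continuous, and write
$$Ly=(y_1^{(r_1)},\dots,y_D^{(r_D)}).$$
Vectors carry the maximum norm. Inequalities involving $Ly$ are understood almost everywhere.

*Definition 2.1.* A *weight with constant* $K$ is a positive locally integrable function $w$ on $R$ such that, for every compact interval $I$,
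$$(2.1)\qquad w(I)/|I|\le Kw(t)\quad\text{a.e. on } I,\qquad\text{where } w(I)=\int_I w .$$

This is the class $A_1$. The basic example is $w=1$.

*Definition 2.2.* Let $E\subset R$, and let $G_t\subset R^D$ be closed and convex for $t\in E$. A set $S\subset E$ is *$w$-feasible* if some $y$ satisfies $|Ly|\le w$ and $y(t)\in G_t$ for all $t\in S$.

Put
$$k^*=\begin{cases}(r+1)^D,&\text{if } r_1=\dots=r_D=r,\\ 2^n,&\text{otherwise.}\end{cases}$$

THEOREM 2.3. *Let $w$ be a weight with constant $K$. Assume that $E$ is finite, or that at least $\max r_i$ of the sets $G_t$ are bounded. If every subset of $E$ with at most $k^*$ points is $w$-feasible, then $E$ is $\gamma w$-feasible, where $\gamma$ depends only on $r_1,\dots,r_D$ and $K$.*

*For $w=1$ this is false, whatever $\gamma$, if $k^*$ is replaced by a number smaller than $\prod(r_i+1)$.*

The proof occupies Sections 3 and 4. Until Section 5, $c$ denotes constants depending only on the $r_i$ and $K$.

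### 2.2. Norms on Jets

Let $\mathcal P$ be the $n$-dimensional space of polynomial vectors with $\deg P_i<r_i$, and let $J_ty\in\mathcal P$ be the Taylor polynomial of $y$ at $t$. The $i$th component of $J_by-J_ay$ is
$$\int_a^b \frac{(\,\cdot-s)^{r_i-1}}{(r_i-1)!}\,y_i^{(r_i)}(s)\,ds .$$
For $I=[a,b]$ the set $B_I=\{J_by-J_ay:\ |Ly|\le w\}$ is therefore a compact symmetric convex body, and
$$(2.2)\qquad B_{[a,b']}=B_{[a,b]}+B_{[b,b']},\qquad a<b<b'.$$
Let $\|\cdot\|_I$ be the norm with unit ball $B_I$. For any $t\in I$,
$$(2.3)\qquad c^{-1}\|P\|_I\le\max_{i,\ q<r_i}\frac{|P_i^{(q)}(t)|\,|I|^{q+1-r_i}}{w(I)}\le c\|P\|_I .$$
The right inequality follows from the integral above. For the left one, replace $w$ by its lower bound $w(I)/(K|I|)$ and rescale $I$ to $[0,1]$.

Let $I\subset I'$. Then $\|P\|_{I'}\le\|P\|_I$. By (2.1), $w(I')\le K(|I'|/|I|)w(I)$, so the two norms are comparable when $|I'|/|I|$ is bounded. Also
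$$(2.4)\qquad \|P\|_{I'}\le c\,\frac{w(I)}{w(I')}\,\|P\|_I .$$
The ratio $w(I)/w(I')$ tends to zero with $|I|/|I'|$, uniformly for given $K$. Indeed, adjoining an adjacent interval of equal length multiplies the mass by at least $1+1/(2K)$.

LEMMA 2.4. *Suppose $|Lz|\le Mw$ on $I$ and $\|J_tz\|_I\le M$ for some $t\in I$. Let $\chi$ be a scalar function with $|\chi^{(q)}|\le b|I|^{-q}$ on $I$ for $0\le q\le\max r_i$. Then $|L(\chi z)|\le cbMw$ on $I$.*

*Proof.* We have $\|J_sz\|_I\le2M$ for all $s\in I$. Apply Leibniz's rule, (2.3), and (2.1). ∥

### 2.3. The Dual Criterion

Let $E$ be finite and let the $G_t$ be nonempty and compact. For $\mu=(\mu_t)_{t\in E}$ with $\mu_t\in R^D$, put $\langle\mu,y\rangle=\sum\langle\mu_t,y(t)\rangle$. Call $\mu$ a *multiplier* if it annihilates $\mathcal P$, and define
$$\|\mu\|=\sup\{\langle\mu,y\rangle:|Ly|\le w\},\qquad g^*(\mu)=\sum_{t\in E}\min_{z\in G_t}\langle\mu_t,z\rangle .$$

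LEMMA 2.5. *$E$ is $Mw$-feasible if and only if $g^*(\mu)\le M\|\mu\|$ for every multiplier $\mu$.*

*Proof.* Necessity is clear. The set $\{y|_E:|Ly|\le Mw\}$ is the sum of $\mathcal P|_E$ and a compact convex set, so it is closed. If it misses $\prod G_t$, the two sets are strictly separated by some $\mu$. This $\mu$ annihilates $\mathcal P$ and violates the inequality. ∥

## 3. A FIRST FINITENESS PRINCIPLE

THEOREM 3.1. *Let $E$ be finite and $k_0=(n+1)^{2n+3}$. If all subsets of $E$ with at most $k_0$ points are $w$-feasible, then $E$ is $cw$-feasible.*

For equal orders and $w=1$, a result of this form is contained in [7].

For $t\in R$, let $\Gamma_\ell(t)$ consist of those $P\in\mathcal P$ with the following property: for every $S\subset E$ with $|S|\le(n+1)^\ell$, some $y$ meets the constraints on $S$ and satisfies $|Ly|\le w$ and $J_ty=P$. These sets are convex and decrease with $\ell$.

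Helly's theorem in $\mathcal P$ gives two facts. First, under the hypothesis of Theorem 3.1, $\Gamma_{2n+2}(t)$ is nonempty. Second, for $t,t'\in I$,
$$(3.1)\qquad \Gamma_{\ell+1}(t)\subset\Gamma_\ell(t')+B_I .$$
For (3.1), fix $P\in\Gamma_{\ell+1}(t)$. To each $S$ with $|S|\le(n+1)^\ell$ associate the convex set of jets $J_{t'}y$ of the functions just described. Any $n+1$ of these sets meet, so all do.

Call $Q_0,\dots,Q_d\in\mathcal P$ *$W$-wide on $I$* if
$$\Big\|\sum a_\alpha Q_\alpha\Big\|_I\ge W\sum|a_\alpha|\qquad\text{whenever }\sum a_\alpha=0 .$$
Moving each point by at most $b$ lowers $W$ by at most $b$. A single point is $W$-wide for every $W$. Hence Theorem 3.1 follows from the case $d=0$ of the next lemma, with $I\supset E$.

LEMMA 3.2. *For $0\le d\le n$ there are constants $W_d,\gamma_d$, depending only on the $r_i$ and $K$, with the following property. Let $\ell=2(n-d)+2$ and $t_0\in I$. Let $Q_0,\dots,Q_d\in\Gamma_\ell(t_0)$ be $W_d$-wide on $I$, with barycenter $\bar Q$. Then some $y$ meets the constraints on $E\cap I$ and satisfies*
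$$|Ly|\le\gamma_dw,\qquad \|J_ty-\bar Q\|_I\le\gamma_d\qquad\text{on } I .$$

*Proof.* We use descending induction on $d$. The case $d=n$ will not call on the induction hypothesis. A constant $R\ge3$ will be chosen in terms of $W_{d+1}$, and then $W=W_d$ is taken large in terms of $R$.

By (3.1), choose for each $t\in I$ points $Q_\alpha(t)\in\Gamma_{\ell-1}(t)$ with $\|Q_\alpha(t)-Q_\alpha\|_I\le1$. They are $(W-1)$-wide on $I$. Let $X_t$ be their convex hull and $V_t$ their affine hull. Put
$$Y_t=\Gamma_{\ell-2}(t)\cap\big(\operatorname{conv}\{Q_\alpha\}+2B_I\big).$$
This convex set contains $X_t$ and lies within distance $3$ of it in $\|\cdot\|_I$.

Write $I(t,\delta)=I\cap[t-\delta,t+\delta]$. Call $(t,\delta)$ *thin* if all of $Y_t$ lies within distance $R$ of $V_t$ in the norm of $I(t,\delta)$. Every pair $(t,|I|)$ is thin. Fix $\delta_0\in(0,|I|]$ with $2\delta_0$ less than every gap of $E$, and set
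$$h(t)=\inf\{\delta+|t-s|:\ s\in I,\ \delta\ge\delta_0,\ (s,\delta)\text{ thin}\}.$$
Then $h$ is $1$-Lipschitz and $\delta_0\le h\le|I|$.

Starting from $t_1=\min I$, put $h_j=h(t_j)$ and $t_{j+1}=t_j+h_j/4$, as long as this point lies in $I$. Let $I_j=I(t_j,h_j/2)$. The interval $[t_j,t_{j+1}]$ lies in both $I_j$ and $I_{j+1}$, and the three lengths are comparable. The last $I_j$ reaches $\max I$.

*Step 1. A chain of jets.* Call a point of $X_t$ *central* if its barycentric coordinates are at least $1/(2d+2)$. We construct central points $P_j\in X_{t_j}$, with $P_1$ the barycenter, such that
$$(3.2)\qquad P_{j+1}-P_j\in cR\,B_{[t_j,t_{j+1}]} .$$
Here $c$ does not depend on $R$ or $W$.

Let $P_j=\sum\lambda_\alpha Q_\alpha(t_j)$ be given. Choose a thin pair $(s,\delta)$ with $\delta+|t_j-s|\le2h_j$, and let $I'=I(t_j,2h_j)$. This interval contains $I(s,\delta)$ and $t_{j+1}$. By (3.1), each $Q_\alpha(t_j)$ and each $Q_\alpha(t_{j+1})$ is within distance $1$ of $Y_s$ in $\|\cdot\|_{I'}$. So there are $Z_\alpha,Z'_\alpha\in V_s$ with
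$$\|Z_\alpha-Q_\alpha(t_j)\|_{I'}\le R+1,\qquad\|Z'_\alpha-Q_\alpha(t_{j+1})\|_{I'}\le R+1 .$$
The $Z'_\alpha$ are $(W-R-2)$-wide on $I$, so they span $V_s$ affinely. Write $\sum\lambda_\alpha Z_\alpha=\sum\lambda'_\alpha Z'_\alpha$ with $\sum\lambda'_\alpha=1$. Then
$$(W-R-2)\sum|\lambda'_\alpha-\lambda_\alpha|\le\Big\|\sum\lambda_\alpha(Z_\alpha-Z'_\alpha)\Big\|_I\le2R+4 ,$$
whence $\sum|\lambda'_\alpha|\le2$ for large $W$.

Put $P_{j+1}=\sum\lambda'_\alpha Q_\alpha(t_{j+1})$. Then $\|P_{j+1}-P_j\|_{I'}\le3(R+1)$, which gives (3.2). Summing by means of (2.2) yields $\|P_{j+1}-P_1\|_I\le cR$. Therefore
$$\sum\Big|\lambda'_\alpha-\frac1{d+1}\Big|\le\frac{cR+2}{W-1},$$
and $P_{j+1}$ is central for large $W$.

*Step 2. Local selections.* We find $y_j$ meeting the constraints on $E\cap I_j$ and satisfying
$$(3.3)\qquad |Ly_j|\le\gamma'w,\qquad\|J_ty_j-P_j\|_{I_j}\le\gamma'\qquad\text{on }I_j,$$
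where $\gamma'=\gamma_{d+1}+R$ and $\gamma_{n+1}=0$.

If $h_j/2<\delta_0$, then $I_j$ contains at most one point of $E$. It suffices to recall that $P_j\in\Gamma_0(t_j)$.

Otherwise $(t_j,h_j/2)$ is not thin, and in particular $d<n$. We work in the norm of $I_j$. By convexity some $Z\in Y_{t_j}$ has distance exactly $R$ from $V_{t_j}$. Let $Z^*$ be a nearest point of $V_{t_j}$. In the weaker norm $\|\cdot\|_I$ it lies within $R+3$ of $X_{t_j}$, so its barycentric coordinates have absolute value at most $2$.

Put $\epsilon=1/(4d+4)$ and $e_{d+1}=(Z-Z^*)/R$. Since $P_j$ is central, $P_j+\epsilon Re_{d+1}$ is a convex combination of $Z$ and the $Q_\alpha(t_j)$.

Choose unit vectors $e_1,\dots,e_d$ parallel to $V_{t_j}$, each at distance $1$ from the span of its predecessors. The vector $e_{d+1}$ has the same property. Estimating the coefficients from the last to the first gives
$$\Big\|\sum a_\alpha e_\alpha\Big\|_{I_j}\ge2^{-d-1}\sum|a_\alpha|.$$
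For large $W$ the points $P_j+\epsilon Re_\alpha$, $\alpha\le d$, lie in $X_{t_j}$. Thus the $d+2$ points
$$P_j,\quad P_j+\epsilon Re_1,\quad\dots,\quad P_j+\epsilon Re_{d+1}$$
belong to $\Gamma_{\ell-2}(t_j)$ and are $2^{-d-2}\epsilon R$-wide on $I_j$. Choose $R$ so that this number is at least $W_{d+1}$. The induction hypothesis gives (3.3).

*Step 3. Patching.* On $[t_j,t_{j+1}]$ put $y=y_j+\chi_j(y_{j+1}-y_j)$. Here $\chi_j$ is a rescaled copy of a fixed smooth function which increases from $0$ to $1$ and is constant near the ends. After the last $t_j$ put $y=y_j$.

The constraints hold because the $G_t$ are convex. By (3.2), (3.3), and Lemma 2.4, $|Ly|\le c\gamma'w$. Finally $\|J_{t_1}y-\bar Q\|_I\le\gamma'+1$, so the lemma holds with $\gamma_d=c\gamma'$. ∥

## 4. DECOMPOSITION OF MULTIPLIERS

### 4.1. The Splitting Theorem

For a scalar function $\theta$ on $E$, write $\theta\mu=(\theta_t\mu_t)$.

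THEOREM 4.1. *Let $N>k^*$. There is a constant $c_N$, depending only on $N$, the $r_i$, and $K$, with the following property. For every multiplier $\mu$ on a set $E$ of $N$ points there is a function $\theta:E\to[0,1]$, taking both values $0$ and $1$, such that $\theta\mu$ is a multiplier and $\|\theta\mu\|\le c_N\|\mu\|$.*

We first deduce the positive part of Theorem 2.3. Let $E$ be finite. Choose a function $y^S$ witnessing feasibility for each $S$ with $|S|\le k^*$, and replace $G_t$ by the convex hull of the values $y^S(t)$, $S\ni t$. The sets are now compact.

Let $N>k^*$, and suppose all sets of $N-1$ points are $Mw$-feasible. If $\mu$ is a multiplier on $N$ points, each of $\theta\mu$ and $(1-\theta)\mu$ vanishes at one of them. Hence
$$g^*(\mu)=g^*(\theta\mu)+g^*((1-\theta)\mu)\le M(2c_N+1)\|\mu\| .$$
By Lemma 2.5 all sets of $N$ points are $M(2c_N+1)w$-feasible. Repeat this up to $N=k_0$ and apply Theorem 3.1.

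For infinite $E$, fix $\max r_i$ points at which $G_t$ is bounded. The functions which meet these constraints and satisfy $|Ly|\le\gamma w$ form a compact set under locally uniform convergence. The result follows from the finite intersection property.

### 4.2. Clusters

Suppose that Theorem 4.1 fails for some $N$. Take a sequence of counterexamples $(E,w,\mu)$ with $\|\mu\|=1$ and with constants tending to infinity. Pass to a nonprincipal ultrapower $\mathbb F$ of $R$, computing integrals and suprema term by term. The inequalities of Section 2 persist.

An element of $\mathbb F$ is *finite* if its absolute value is bounded by a real number. It then has a standard part, denoted st, and it is *infinitesimal* if that part is zero. We write $a\lesssim b$ if $a$ is at most a real multiple of $b$. The standard parts of the finite vectors in a $d$-dimensional subspace of $\mathbb F^m$ form a real space of dimension $d$, as one sees from an orthonormal basis.

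The failure of the theorem has the following consequence.

(4.1) *If $\theta\in\mathbb F^E$ is finite, $\theta\mu$ annihilates $\mathcal P$, and $\|\theta\mu\|$ is finite, then $\operatorname{st}\theta$ is constant.*

Otherwise $(\theta-\min\theta)/(\max\theta-\min\theta)$ would split the counterexamples with a bounded constant. We shall show that (4.1) implies $N\le k^*$.

The set $E$ is a *cluster*. If $S$ is a cluster with at least two points, let $I_S$ be its convex hull. The classes of the relation "$|t-t'|/|I_S|$ is infinitesimal" are again clusters, called the *children* of $S$. There are at least two of them.

For $S\subset E$ put $t_S=\min S$. For $\theta\in\mathbb F^S$, extended by zero, define
$$\rho_S(\theta)=\sup\{\langle\theta\mu,y\rangle:\ |Ly|\le w,\ J_{t_S}y=0\}.$$
For an interval $I=[a,b]\supset S$, let $m_I(\theta)$ be the functional $p\mapsto\langle\theta\mu,p_I\rangle$ on $\mathcal P$, where
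$$(p_I)_i(t)=w(I)\,|I|^{r_i-1}\,p_i\big((t-a)/|I|\big).$$
By (2.3), $|m_I(\theta)|$ is comparable to the supremum of $\langle\theta\mu,P\rangle$ over $P\in B_I$. Subtracting a Taylor polynomial from $y$ therefore gives
$$(4.2)\qquad\rho_S(\theta)\lesssim\rho_{S'}(\theta)+|m_{I_S}(\theta)|\qquad\text{if }\theta\text{ is supported in }S'\subset S .$$
If $|S|\ge2$ and $S$ is a child of a cluster with hull $I$, then (2.4) gives an infinitesimal $\epsilon$ with
$$(4.3)\qquad|m_{I_S}(\theta)|\le\epsilon\,|m_I(\theta)| .$$

For a cluster $S\ne E$, let $I$ always denote the hull of its parent. Define the real vector spaces
$$U_S=\{\operatorname{st}\theta:\ \theta,\ \rho_S(\theta),\ m_I(\theta)\text{ finite}\}\subset R^S,$$
$$\Lambda_S=\{\operatorname{st}m_I(\theta):\ \theta,\ \rho_S(\theta)\text{ infinitesimal},\ m_I(\theta)\text{ finite}\}\subset\mathcal P^*,$$
and put $u_S=\dim U_S$.

We have $u_S\ge1$. Indeed, the distance from $S$ to $E\setminus S$ is at least a positive real multiple of $|I|$. Take a cutoff $\chi$ on that scale, equal to $1$ on $S$ and $0$ on $E\setminus S$. If $|Ly|\le w$ and $J_{t_S}y\in B_I$, Lemma 2.4 gives $\langle1_S\mu,y\rangle=\langle\mu,\chi y\rangle\lesssim1$. Thus $1_S\in U_S$.

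LEMMA 4.2. *Let $S$ have children $S_1,\dots,S_s$. Put $\Lambda^0=\sum_j\Lambda_{S_j}$ and $u_j=u_{S_j}$. Then*
$$\dim\Lambda^0+\sum_ju_j\le\begin{cases}\dim\Lambda_S+u_S,&S\ne E,\\ n+1,&S=E.\end{cases}$$

*Proof.* Choose vectors $\theta^\alpha$ as in the definitions of the $\Lambda_{S_j}$, such that the functionals $\operatorname{st}m_{I_S}(\theta^\alpha)$ form a basis of $\Lambda^0$. Choose vectors $\eta^\beta$ as in the definitions of the $U_{S_j}$, whose standard parts form a basis of $\bigoplus U_{S_j}$. For $\xi=\sum a_\alpha\theta^\alpha+\sum b_\beta\eta^\beta$ with coefficients in $\mathbb F$, let $[\xi]$ be the largest absolute value of a coefficient. Then
$$(4.4)\qquad\rho_S(\xi)\lesssim[\xi]\lesssim|\xi|+|m_{I_S}(\xi)| .$$
The first inequality follows from (4.2). For the second, normalize $[\xi]=1$. If $\xi$ is infinitesimal, so are all the $b_\beta$. If $m_{I_S}(\xi)$ is infinitesimal too, so are all the $a_\alpha$, which is impossible.

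In particular these vectors $\xi$ form a space $X$ of dimension $\dim\Lambda^0+\sum u_j$.

Let $S\ne E$. The standard parts of the finite pairs $(\xi,m_I(\xi))$, $\xi\in X$, form a real space of dimension $\dim X$. By (4.3) and (4.4), its first projection lies in $U_S$. If $\operatorname{st}\xi=0$, the same inequalities make $\rho_S(\xi)$ infinitesimal, so the second component lies in $\Lambda_S$. This proves the first case.

Let $S=E$. On the kernel of $m_{I_E}$ in $X$ we have $\|\xi\mu\|=\rho_E(\xi)\lesssim|\xi|$. By (4.1) this kernel has dimension at most one. Hence $\dim X\le n+1$. ∥

It follows by induction that $|S|\le2^{\dim\Lambda_S+u_S-1}$ for $S\ne E$, and that $N\le2^n$. Single points satisfy the bound, and, since each $u_j\ge1$,
$$\sum_j2^{\dim\Lambda_{S_j}+u_j-1}\le2^{\dim\Lambda^0+\sum u_j-1}.$$
This proves Theorem 4.1 for unequal orders.

### 4.3. Equal Orders

Now let all $r_i=r$. For a vector $\kappa$ of $D$ nonnegative integers, let $\Sigma\kappa$ be the sum of its entries and $s_g(\kappa)$ the sum of its $g$ smallest entries. Put
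$$H_\kappa(l)=\sum_i\min(\kappa_i,l),\qquad\Phi(\kappa)=\prod_i(\kappa_i+1).$$
Then
$$(4.5)\qquad H_\kappa(l)=\min_{0\le g\le D}\{(D-g)l+s_g(\kappa)\},\qquad s_g(\kappa)=\max_{l\ge0}\{H_\kappa(l)-(D-g)l\}.$$
If all $\kappa_i\le r$, the last maximum is attained with $l\le r$.

*The type of a cluster.* Let $S\ne E$, $I=[a,b]$, and $\tau=\operatorname{st}((t_S-a)/|I|)$. Every $\lambda\in\mathcal P^*$ can be written uniquely as
$$\lambda(p)=\sum_{q<r}\langle\lambda_q,p^{(q)}(\tau)\rangle/q!,$$
and this formula extends $\lambda$ to $R[x]^D$. If $\lambda=\operatorname{st}m_I(\theta)$, then $\lambda_q$ is the standard part of
$$m_I^q(\theta)=w(I)\,|I|^{r-1-q}\sum_{t\in S}\theta_t(t-t_S)^q\mu_t .$$

Put $\theta'_t=\theta_t(t-t_S)/|I|$. Then $m_I^q(\theta')=m_I^{q+1}(\theta)$, and Lemma 2.4 gives $\rho_S(\theta')\lesssim\rho_S(\theta)$. Moreover $|m_I^r(\theta)|\lesssim\rho_S(\theta)$. This is because $w(I)|I|^{-1}(t-t_S)^r$ has zero jet at $t_S$, and its $r$th derivative is at most $r!Kw$ on $I$. Consequently $\Lambda_S$ is invariant under
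$$(\lambda_0,\dots,\lambda_{r-1})\mapsto(\lambda_1,\dots,\lambda_{r-1},0),$$
which is the transpose of multiplication by $x-\tau$.

The annihilator $\Lambda_S^\perp\subset R[x]^D$ is thus a submodule containing $(x-\tau)^rR[x]^D$. By the Smith normal form it has a basis $(x-\tau)^{\pi_i}f_i$, where the $f_i$ form a basis of $R[x]^D$ and
$$r\ge\pi_1\ge\dots\ge\pi_D\ge0 .$$
We call $\pi$ the *type* of $S$. The elements of $\Lambda_S$ with $\lambda_q=0$ for all $q\ge l$ form a space of dimension $H_\pi(l)$. In particular $\dim\Lambda_S=\Sigma\pi$.

LEMMA 4.3. *Let the children of $S$ have types $\pi^1,\dots,\pi^s$, and put $\sigma_i=\min(r,\sum_j\pi^j_i)$. Then $\dim\Lambda^0\ge\Sigma\sigma$. If $S\ne E$ has type $\pi$, then $s_g(\pi)\ge s_g(\sigma)$ for all $g$.*

*Proof.* The children correspond to distinct real points $\tau_j$. The module $\mathcal M=\bigcap_j\Lambda_{S_j}^\perp$ has rank $D$. Choose a column-reduced basis of it [15], that is, a basis $b_1,\dots,b_D$ with degrees $d_i$ such that
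$$\deg\sum p_ib_i=\max_i(\deg p_i+d_i).$$
The elements of $\mathcal M$ of degree less than $l$ form a space of dimension $\sum(l-d_i)^+$. Hence, for $l\le r$, the restriction of $\Lambda^0$ to polynomials of degree less than $l$ has dimension $H_d(l)$.

Consider the $g$ basis columns of lowest degree. They have a nonzero $g\times g$ minor, of degree at most $s_g(d)$. By the Smith form of $\Lambda_{S_j}^\perp$ and the Cauchy–Binet formula, this minor is divisible by $(x-\tau_j)^{s_g(\pi^j)}$ for each $j$. The types are all arranged in decreasing order, so
$$s_g(d)\ge\sum_js_g(\pi^j)\ge s_g(\sigma).$$
By (4.5), $H_d\ge H_\sigma$. The case $l=r$ is the first assertion.

Let $S\ne E$ and $1\le l\le r$. Select $H_d(l)$ of the vectors $\theta^\alpha$ whose functionals are independent on polynomials of degree less than $l$. For $\xi$ in their span,
$$\max_{q<r}|m^q_{I_S}(\xi)|\lesssim[\xi]\lesssim\max_{q<l}|m^q_{I_S}(\xi)| .$$
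Passing from $I_S$ to $I$ multiplies the $q$th moment by a common factor times $(|I_S|/|I|)^q$, and $|I_S|/|I|$ is infinitesimal. So if $m_I(\xi)$ is finite, the moments $m_I^q(\xi)$ with $l\le q<r$ are infinitesimal. By (4.3) and (4.4), $[\xi]$, $\xi$, and $\rho_S(\xi)$ are then infinitesimal as well.

Since $m_I$ is injective on this span, we obtain an $H_d(l)$-dimensional subspace of $\Lambda_S$ on which $\lambda_q=0$ for $q\ge l$. Thus $H_\pi(l)\ge H_\sigma(l)$ for $l\le r$, and (4.5) completes the proof. ∥

*Proof of Theorem 4.1 for equal orders.* All vectors $\kappa$ below have entries in $\{0,\dots,r\}$. We prove by induction on the cluster $S\ne E$, of type $\pi$, that
$$(4.6)\qquad|S|\le\Phi(\kappa)\quad\text{whenever }\kappa\ge\pi\text{ entrywise and }\Sigma\kappa\ge\Sigma\pi+u_S-1 .$$
This is clear for single points.

Let $S$ be a cluster, possibly $E$, whose children satisfy (4.6). We claim that
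$$(4.7)\qquad|S|\le\Phi(\kappa)\quad\text{whenever }s_g(\kappa)\ge s_g(\sigma)\text{ for all }g\text{ and }\Sigma\kappa\ge\Sigma\sigma+\sum_ju_j-1 .$$
By Lemmas 4.2 and 4.3, this gives (4.6) when $S\ne E$. When $S=E$, the same lemmas allow $\kappa=(r,\dots,r)$, and we obtain $N\le(r+1)^D$, as required.

To prove (4.7), raise the entries of $\sigma$ toward $r$, one entry after another from the left, until the sum is $\Sigma\kappa$. The result has the form
$$\tilde\kappa=(r,\dots,r,\tilde\kappa_i,\sigma_{i+1},\dots,\sigma_D).$$
For $g\le D-i$ we have $s_g(\tilde\kappa)=s_g(\sigma)$. For larger $g$ we have $s_g(\tilde\kappa)=\Sigma\kappa-(D-g)r$. In both cases $s_g(\tilde\kappa)\le s_g(\kappa)$. So $\tilde\kappa$ majorizes $\kappa$, and concavity of $\log(1+x)$ gives $\Phi(\tilde\kappa)\le\Phi(\kappa)$.

Split $\tilde\kappa-\sigma=e^0+e^1+\dots+e^s$ into nonnegative integer vectors with
$$\Sigma e^0\ge s-1,\qquad \Sigma e^j=u_j-1\quad(j\ge1).$$
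Put $\kappa^j=\pi^j+e^j$. Then $\kappa^j\le\tilde\kappa$, and (4.6) gives $|S_j|\le\Phi(\kappa^j)$.

Let $Q$ be the support of $\tilde\kappa-\sigma$. For $i\in Q$ we have $\sigma_i<r$, hence $\tilde\kappa_i=e^0_i+\sum_j\kappa_i^j$. Expanding the product,
$$\prod_{i\in Q}(1+\tilde\kappa_i)\ \ge\ \prod_{i\in Q}(1+e_i^0)+\sum_j\Big(\prod_{i\in Q}(1+\kappa_i^j)-1\Big)\ \ge\ \sum_j\prod_{i\in Q}(1+\kappa^j_i),$$
because $\prod(1+e_i^0)\ge1+\Sigma e^0\ge s$. Multiplying by the remaining factors gives
$$\Phi(\tilde\kappa)\ge\sum_j\Phi(\kappa^j)\ge|S| .$$
This proves (4.7). ∥

### 4.4. The Lower Bound

The next lemma completes the proof of Theorem 2.3. Nested examples for first derivatives are due to Shvartsman; see [9, 10].

LEMMA 4.4. *Given $M,T>0$, there are $\prod(r_i+1)$ equations $\langle v_t,y(t)\rangle=a_t$, at distinct points of $(0,T)$, with the following properties. No $y$ with $|Ly|\le M$ satisfies all of them. If any one is omitted, the rest are satisfied by a smooth $y$ with compact support in $(0,T)$ and $|Ly|\le1$.*

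*Proof.* We use induction on $D$, beginning at $D=0$ with the single equation $0=1$. Suppose such equations are given for $\hat y=(y_1,\dots,y_{D-1})$, and let $\hat y^{\,t}$ be the solution with the equation at $t$ omitted. The vectors of residuals attainable with $|L\hat y|\le M$ form a closed set not containing zero. So there is an $\eta>0$ such that some residual always exceeds $\eta$ in absolute value.

Put $r=r_D$. For small $\epsilon>0$, replace the equation at each $t$ by the $r+1$ equations
$$y_D(t)=\frac{M\epsilon^r}{\eta}\big(\langle v_t,\hat y(t)\rangle-a_t\big),\qquad y_D(t+j\epsilon)=0\quad(1\le j\le r).$$
If all of them hold and $|Ly|\le M$, the $r$th difference gives $|y_D(t)|\le M\epsilon^r$. All old residuals are then at most $\eta$, a contradiction.

If an equation of the group at $t$ is omitted, take $\hat y=\hat y^{\,t}$. The remaining $r$ equations of that group prescribe values of $y_D$ which are $O(\epsilon^r)$. Their interpolating polynomial of degree less than $r$ has coefficients $O(\epsilon)$. Let $y_D$ be this polynomial times a fixed cutoff about $t$. It vanishes on the other groups, as their equations require, and $|y_D^{(r)}|\le1$ for small $\epsilon$. ∥

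*Remark.* In [7, 8] the lower derivatives are also bounded. This does not change the sharp number. Cut off the test solutions outside a fixed neighborhood of a unit interval, and apply Theorem 2.3 to the constraints in that interval together with the constraint $y=0$ outside the neighborhood. Then combine the local selections by a partition of unity. Lemma 4.4 gives the lower bound in that norm too.

## 5. REACHABILITY FOR LINEAR PROCESSES

### 5.1. Formulation of the Problem

Consider the process
$$(\mathcal L)\qquad dx/dt=Ax+Bu,\qquad x(0)=0,\qquad y=Cx,\qquad0\le t\le T .$$
The hypotheses are:

(i) $A,B,C$ are constant matrices, and some controller produces a nonzero output.

(ii) For $0<t\le T$, $G_t$ is a nonempty closed convex subset of the output space, possibly the whole space.

(iii) $w$ is a weight with constant $K$.

For $S\subset(0,T]$, let $M(S)\in[0,\infty]$ be the infimum of the numbers $M$ such that some controller with $|u|\le Mw$ gives $y(t)\in G_t$ for all $t\in S$. Put
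$$M_\infty=M((0,T]),\qquad M_k=\sup_{|S|\le k}M(S).$$
Clearly $M_k\le M_\infty$. Constants may now depend on $A,B,C,T,K$, but never on the sets $G_t$.

The *relative degree* of a row vector $\lambda$ is the least $q\ge1$ with $\lambda CA^{q-1}B\ne0$. This row is denoted $\Delta(\lambda)$. If there is no such $q$, the degree is infinite and $\lambda y$ vanishes for all controllers.

*Definition 5.1.* The process is *decouplable, with orders* $r_1,\dots,r_D$, if the row vectors have a basis with the following properties. Its members $\lambda_1,\dots,\lambda_D$ have relative degrees $r_1,\dots,r_D$, the rows $\Delta(\lambda_1),\dots,\Delta(\lambda_D)$ are independent, and its other members have infinite degree.

LEMMA 5.2. *Let $\lambda_1,\dots,\lambda_D$ be any row vectors with finite degrees $r_i$ and independent rows $\Delta(\lambda_i)$. Put $z_i=\lambda_iy$. If $|u|\le w$, then $J_0z=0$ and $|Lz|\le cw$ on $[0,T]$. Conversely, every $z$ with $J_0z=0$ and $|Lz|\le w$ is produced by a controller with $|u|\le cw$.*

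*Proof.* We have $z_i^{(q)}=\lambda_iCA^qx$ for $q<r_i$. Hence $Lz=\Delta u+Fx$, with constant matrices and $\Delta$ of full row rank. If $|u|\le w$, then (2.1) gives $|x(t)|\le cw([0,T])\le cKTw(t)$.

For the converse use $u=\Delta^+(Lz-Fx)$, where $\Delta^+$ is a right inverse, and apply the same estimate to the closed loop. ∥

### 5.2. The Finiteness Theorem and Its Dual Form

THEOREM 5.3. *If $(\mathcal L)$ is decouplable with orders $r_1,\dots,r_D$, there is a constant $\gamma$ such that*
$$M_\infty\le\gamma M_{k^*}$$
*for all choices of the sets $G_t$. For $w=1$, no inequality $M_\infty\le\gamma M_k$ holds with $k<\prod(r_i+1)$. Thus for $w=1$ and equal orders $r$, the least possible $k$ is $(r+1)^D$.*

*Proof.* The constraints are closed convex conditions on $z(t)$. Add the constraints $z(t)=0$ for $t\le0$, which force $J_0z=0$. Now apply Lemma 5.2, Theorem 2.3, and Lemma 5.2 again. The lower bound follows from Lemmas 4.4 and 5.2. ∥

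COROLLARY 5.4. *Let $(\mathcal L)$ be decouplable and $M_\infty>\gamma$. Then there are a set $S$ of at most $k^*$ instants and vectors $\mu_t$, $t\in S$, such that the adjoint response*
$$\eta(\tau)=\sum_{t\in S,\ t>\tau}e^{A^*(t-\tau)}C^*\mu_t$$
*satisfies*
$$(5.1)\qquad\sum_{t\in S}\ \inf_{v\in G_t}\langle\mu_t,v\rangle>\int_0^Tw(\tau)\,|B^*\eta(\tau)|_1\,d\tau ,$$
*where $|\cdot|_1$ is the sum norm. Conversely, (5.1) implies that no controller with $|u|\le w$ meets the constraints.*

*Proof.* Some such $S$ has $M(S)>1$. Strictly separate $\prod_{t\in S}G_t$ from the compact convex set of sampled outputs attainable with $|u|\le w$. Both assertions follow from the identity $\sum\langle\mu_t,y(t)\rangle=\int\langle B^*\eta,u\rangle$. ∥

*Example.* For $\ddot y=A_1y+A_2\dot y+u$ with $y,u\in R^D$, $w=1$, and constraints on position, the exact number is $3^D$.

### 5.3. Processes Which Are Not Decouplable

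THEOREM 5.5. (a) *Suppose $(\mathcal L)$ is not decouplable, and let $w=1$. For every $k$ there is a $b_k>0$ such that, for all large $N$, some constraints at $N$ instants have $M_k\le1$ and $M_\infty\ge b_kN$.*

(b) *For every process $(\mathcal L)$ there are constants $k_0,a,c$ such that $M_\infty\le cN^aM_{k_0}$ whenever only $N\ge1$ instants are constrained.*

*Proof.* (a) Take a basis of row vectors adapted to their filtration by relative degree. The rows $\Delta$ of its members of finite degree are dependent. Group the terms of a dependence by degree, and pass to a minimal dependent subfamily. After scaling, we obtain $\lambda_1,\dots,\lambda_g$, $g\ge2$, of degrees $q_1<\dots<q_g$, such that $\sum\Delta(\lambda_i)=0$ while the first $g-1$ rows are independent.

Put $z_i=\lambda_iy$. Then $\sum z_i^{(q_i)}=Fx$ for a constant row $F$. Let $h=T/N$. If $|u|\le M$, then $|x|\le cMh$ on $[0,h]$. Integrating $q_g$ times gives
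$$(5.2)\qquad z_g(h)=-\sum_{i<g}\int_0^h\frac{(h-t)^{q_g-q_i-1}}{(q_g-q_i-1)!}\,z_i(t)\,dt+O(Mh^{q_g+1}).$$
Impose $z_1=\dots=z_{g-1}=0$ at the instants $jh/N$, $1\le j\le N$. At the instant $h$ impose also $z_g\ge\beta h^{q_g}$, with $\beta>0$ to be chosen. The $\lambda_i$ have distinct degrees and so are independent; hence these sets are nonempty.

Given any $k$ instants, $[0,h/2]$ contains an open interval of length $h/(2k+2)$ which avoids them. Let $-z_1$ be a rescaled nonnegative bump in that interval, and let $z_2=\dots=z_{g-1}=0$. By Lemma 5.2 this can be realized with $|u|\le1$ and with height a fixed multiple of $(h/(k+1))^{q_1}$. By (5.2), the condition on $z_g$ then holds for a suitable $\beta=\beta(k)$ and all large $N$. Hence $M_k\le1$.

If all the constraints hold with $|u|\le M$, Rolle's theorem gives $|z_i|\le cM(h/N)^{q_i}$ on $[0,h]$ for $i<g$. Then (5.2) gives $\beta\le cM/N$.

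(b) By Brunovský's normal form [16], there are linear functions $z_i$ of the state, with finite degrees $r_i$ and independent rows $\Delta$, such that every reachable state is a fixed linear function of the $z_i^{(q)}$, $q<r_i$. The constraints and the initial condition thus become $N+1$ convex conditions on the jets $J_tz$.

Section 3 uses the fact that the constraints involve only values in one place, Step 3 of Lemma 3.2. In that step let $\chi_j$ vary only on an unconstrained subinterval of relative length at least $1/(N+2)$. At each constrained instant the patched function then has the jet of one of the two local selections. By Lemma 2.4, each of the $n+1$ induction steps loses an additional factor of at most $c(N+2)^{\max r_i}$ in $\gamma_d$. The constants $R$ and $W_d$ are unchanged. Lemma 5.2 completes the proof. ∥

*Remark.* Suppose the whole state is constrained, as in [1]. The process is then decouplable exactly when the range of $B$ is invariant under $A$, and in that case all orders equal one. Indeed, if $\lambda B=0$ and $\lambda AB\ne0$, then $\lambda$ and $\lambda A$ have different degrees and the same row $\Delta$, which Definition 5.1 excludes.

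### 5.4. Controllers in $L^p$

Let $\mathsf M$ be the uncentered Hardy–Littlewood maximal operator, and let $c_p$ be its norm on $L^p(R)$, $1<p<\infty$. For nonzero $f\ge0$ in $L^p$, Rubio de Francia's series [17]
$$(5.3)\qquad w=\sum_{j\ge0}(2c_p)^{-j}\,\mathsf M^jf$$
satisfies $w\ge f$, $\|w\|_p\le2\|f\|_p$, and $\mathsf Mw\le2c_pw$. It is therefore a weight with constant $2c_p$.

THEOREM 5.6. *Let $(\mathcal L)$ be decouplable and $1<p<\infty$. Call $f\ge0$ an envelope if every set of at most $k^*$ constraints can be met by a controller with $|u|\le f$. Then*
$$\inf\{\|u\|_p:\ u\text{ meets all constraints}\}$$
*lies between $\inf\|f\|_p$ and $\gamma_p\inf\|f\|_p$, the latter infima being taken over envelopes. The constant $\gamma_p$ depends only on $A,B,C,T,p$.*

*Proof.* If $u$ meets all constraints, then $|u|$ is an envelope. Conversely, extend an envelope $f\in L^p$ by zero, increase it slightly if it vanishes identically, and apply Theorem 5.3 with the weight (5.3). ∥

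### 5.5. Example: A Chain of Integrators in a Corridor

Consider the scalar process $y^{(r)}=u$ on the line, with free initial data. Let $G_t$, $t\in E$, be nonempty closed intervals. Assume that $E$ is finite or that at least $r$ of the intervals are bounded.

For $S=\{t_0<\dots<t_r\}\subset E$ put
$$d(S)=\operatorname{dist}\Big(0,\ \sum_{j=0}^r\frac{G_{t_j}}{\prod_{i\ne j}(t_j-t_i)}\Big).$$
This is the least absolute value of a divided difference which the corridor permits on $S$. Define
$$G^\sharp(t)=\sup\{d(S):\ t_0<t<t_r\},$$
an empty supremum being zero.

THEOREM 5.7. *Under these assumptions, for $1<p\le\infty$,*
$$c^{-1}\|G^\sharp\|_p\le\inf\{\|y^{(r)}\|_p:\ y(t)\in G_t\text{ for all }t\in E\}\le c\|G^\sharp\|_p,$$
*where $c$ depends only on $r$ and $p$.*

*Proof.* The divided difference of $y$ on $S$ equals $\frac1{r!}\int\beta_S\,y^{(r)}$. Here the B-spline $\beta_S$ is supported in $[t_0,t_r]$ and satisfies $0\le\beta_S\le r/(t_r-t_0)$. Hence $G^\sharp\le\mathsf My^{(r)}$ for every admissible $y$, which gives the left inequality.

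Conversely, let $w\ge G^\sharp$ be the weight given by (5.3), or the constant $\|G^\sharp\|_\infty$ if $p=\infty$. If $G^\sharp=0$, take a weight of arbitrarily small norm instead. On $S$, interpolate values attaining $d(S)$ by a polynomial of degree at most $r$, and continue it outside $[t_0,t_r]$ with zero $r$th derivative. This shows that $S$ is $r!\,w$-feasible. Smaller sets are met by polynomials of degree less than $r$. Theorem 2.3, with $k^*=r+1$, gives the right inequality. ∥

When the $G_t$ are single points, this is Whitney's theorem for $p=\infty$ and a criterion of the kind obtained by Shvartsman [18] for $p<\infty$. Taking single points at $r$ or more data sites and $G_t=[0,\infty)$ elsewhere gives a criterion for nonnegative interpolation in every order $r$ and for every $p>1$.
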